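# Rank Aggregation under Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking is *locally Kemeny optimal* if no exchange of two neighbors brings it closer to the input lists. Dwork, Kumar, Naor and Sivakumar introduced this property because it is cheap to achieve and sends Condorcet winners to the top and spam to the bottom. But rankings are often viewed through *filters*, and hiding alternatives can destroy local optimality. We determine the families of filters for which one ranking can always be locally Kemeny optimal on every filter.

> Existence: Such a ranking exists for all input lists if and only if the family is a β-acyclic hypergraph. It can then be found in polynomial time.
>
> Price: If the family is laminar and the lists are full, any initial aggregation can be made locally optimal on all filters while its Kemeny score on *each* filter grows by a factor of at most 9. With two crossing filters, $n$ alternatives and $n$ lists, a factor $\Omega(n)$ can be unavoidable.
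>
> Complexity: For every fixed pattern of filters that is not β-acyclic, deciding existence is NP-complete, even for five full lists. It is NP-complete already for three filters and three full lists.

## 1 Introduction

A user of a meta-search engine rarely looks at all the results. She asks for the pages in French, or from one site, or from the past week. She expects the pages that remain to stay in the same order. She also expects that if a majority of the engines prefer one of these pages to each of the others, then it will come first. Can both expectations be met?

If every subset is a possible filter, Condorcet's paradox says that they cannot. If there are no filters they can, by Rédei's theorem that every tournament has a Hamiltonian path [13]. Dwork, Kumar, Naor and Sivakumar [8] settled one case in between. Their *local Kemenization* of an initial ranking $\mu$ is locally Kemeny optimal on every prefix of $\mu$ simultaneously. We ask which other families of sets can take the place of the prefixes.

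**Profiles and scores.** Let $V$ be a set of $n$ alternatives. A *profile* is a sequence $\tau_1,\dots,\tau_k$ of lists, each ordering a subset of $V$. A list that orders all of $V$ is *full*, and is also called a *ranking*. We write $\pi|S$ for the projection of $\pi$ onto $S\subseteq V$, and $K(\pi,\sigma)$ for the number of pairs that $\pi$ and $\sigma$ order oppositely. The *Kemeny score* of $\pi$ on $S$ is
$$SK_S(\pi)=\sum_{i=1}^k K(\pi|S,\tau_i|S).$$

**Paths.** We say that $x$ *beats* $y$ if more lists put $x$ above $y$ than $y$ above $x$. We write $x\to y$ if $y$ does not beat $x$, so that any two alternatives satisfy $x\to y$ or $y\to x$. A list is a *path* if $x\to y$ whenever $y$ immediately follows $x$. The paths that order $S$ are exactly the locally Kemeny optimal aggregations of $\tau_1|S,\dots,\tau_k|S$.

Paths satisfy the *extended Condorcet criterion* [8]: if $S$ is partitioned into $T$ and $U$, and every member of $T$ beats every member of $U$, then every path on $S$ puts $T$ above $U$. In particular, a *Condorcet winner* of $S$, which beats the rest of $S$, comes first.

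The closest earlier results give existence for special families. Besides the chains of [8], there is the correspondence between sorting algorithms and Hamiltonian paths in tournaments [4]. Merge sort, in particular, implicitly handles *laminar* families, in which any two sets are nested or disjoint, but it gives no control over the score. Randomized QuickSort returns a path with a good score on $V$ [1], but does not accommodate prescribed filters.

In social choice theory, Arrow's conditions have been studied on restricted families of agendas; see the survey [11]. Orderings of a hypergraph with prescribed extreme elements in each edge are studied in [5]. The condition that answers our question, β-acyclicity, comes from database theory [9] and the theory of totally balanced matrices [2, 6]. We know of no earlier connection between it and the existence of simultaneous Hamiltonian paths.

**Summary of Results and Outline of the Paper.** Section 2 proves that β-acyclicity characterizes existence. It also marks exactly where an Arrow-type independence condition can be imposed on an anonymous rule that respects unanimous cuts.

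Section 3 extends local Kemenization to arbitrary laminar families, with a loss of at most a factor 9 on every filter when the lists are full. The factor does not depend on the number of alternatives, the number of lists, or the depth of the family.

Section 4 combines these results into a trichotomy for fixed patterns of filters. Its NP-completeness part is proved in Appendix A.

## 2 Local Optimality on a Family of Filters

**Convention.** A family $\mathcal F$ of subsets of $V$, called *filters*, is always taken to contain $V$. We do not count $V$ when we speak of "two filters" or "three filters."

**Definition 1** *A ranking $\pi$ is* locally optimal on $\mathcal F$ *if $\pi|S$ is a path for every $S\in\mathcal F$.*

**Example 1:** Take the lists $(1,2,3)$, $(2,3,1)$, $(3,1,2)$. The ranking $(1,2,3)$ is a path, but the filter $\{1,3\}$ shows 1 above 3, although 3 beats 1. The ranking $(3,1,2)$ serves both $\{1,3\}$ and $\{1,2\}$. No ranking serves all three pairs.

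**Definition 2** *A* β-cycle *of $\mathcal F$ consists of distinct alternatives $v_1,\dots,v_\ell$, with $\ell\ge3$, and filters $S_1,\dots,S_\ell$ such that*
$$S_i\cap\{v_1,\dots,v_\ell\}=\{v_i,v_{i+1}\}$$
*for all $i$, indices taken modulo $\ell$. A family with no β-cycle is* β-acyclic. *An alternative is a* nest point *if the filters containing it form a chain under inclusion.*

We use the following classical fact; a short proof appears in [7].

**Lemma 3 (Brouwer and Kolen [6])** *Every β-acyclic family on a nonempty finite set has a nest point.*

Deleting an alternative from all filters preserves β-acyclicity, and a nest point lies on no β-cycle. Thus a family is β-acyclic exactly when all alternatives can be removed by repeatedly deleting nest points.

**Lemma 4** *If $\mathcal F$ is β-acyclic, then for any profile of partial lists a ranking $\pi$ that is locally optimal on $\mathcal F$ can be found in polynomial time, using at most $\lceil\log_2 n\rceil\sum_{S\in\mathcal F}|S|$ majority comparisons. Moreover, for each $S\in\mathcal F$, the projection $\pi|S$ depends on the profile only through the relation $\to$ on $S$.*

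Proof: We use induction on $n$, the case $n=1$ being trivial. Choose a nest point $v$, looking only at $\mathcal F$. Let $\sigma$ be the ranking of $V\setminus\{v\}$ obtained for the family $\{S\setminus\{v\}:S\in\mathcal F\}$. Put $S_0=\{v\}$, and let $S_1\subset\dots\subset S_d=V$ be the filters that properly contain $S_0$.

Starting from $\pi_0=(v)$, we construct paths $\pi_j$ on $S_j$ such that $\pi_j$ agrees with $\sigma$ on $S_j\setminus\{v\}$ and with $\pi_{j-1}$ on $S_{j-1}$.

Let $a$ and $b$ be the predecessor and successor of $v$ in $\pi_{j-1}$, so that $a\to v\to b$. If either is missing, use a dummy with the same property at the top or bottom of $\sigma$. Let
$$a=x_0,\ x_1,\ \dots,\ x_t=b$$
be the segment from $a$ to $b$ of the path $\sigma|(S_j\setminus\{v\})$. Run a binary search that maintains indices $p<q$ with $x_p\to v\to x_q$. A middle element $x$ satisfies $x\to v$ or $v\to x$, so it can replace one of the two ends. When $q=p+1$, insert $v$ between $x_p$ and $x_q$. The resulting list on $S_j$ is the required $\pi_j$.

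Let $\pi=\pi_d$. Then $\pi|S_j=\pi_j$ for all $j$, and $\pi|S=\sigma|S$ for filters not containing $v$. Hence $\pi$ is locally optimal on $\mathcal F$.

The list $\pi_j$ is determined by $\pi_{j-1}$, by $\sigma|(S_j\setminus\{v\})$, and by comparisons inside $S_j$. The last assertion of the lemma therefore follows by induction. Each alternative needs at most one binary search per filter containing it, which gives the bound on comparisons. □

The last assertion is Arrow's independence condition, imposed on the filters only. We next show that on any other family it cannot be achieved even by giving up majority rule.

**Definition 5** *A* rule *maps each profile of $k$ full lists to a ranking. It is* anonymous *if permuting the lists does not change the output. It is* independent on $\mathcal F$ *if, for each $S\in\mathcal F$, the projection of the output onto $S$ depends only on $\tau_1|S,\dots,\tau_k|S$. It* respects unanimous cuts *if any set that forms a prefix of every list forms a prefix of the output.*

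**Theorem 6** *For any family $\mathcal F$ and any $k\ge2$, the following are equivalent.*

*(a) $\mathcal F$ is β-acyclic.*

*(b) Every profile, with any number of partial lists, has a ranking that is locally optimal on $\mathcal F$.*

*(c) Every profile of three full lists has a ranking in which each filter that has a Condorcet winner is headed by that winner.*

*(d) Some anonymous rule for $k$ lists is independent on $\mathcal F$ and respects unanimous cuts.*

Proof: Lemma 4 and the extended Condorcet criterion show that (a) implies (b) and (d), and that (b) implies (c). Now suppose that there is a β-cycle as in Definition 2. We refute (c) and (d), using only profiles in which every list begins with the $v_i$'s and continues with the other alternatives in one fixed order.

For (c), let the three lists begin with
$$(v_1,\dots,v_\ell),\qquad (v_2,\dots,v_\ell,v_1),\qquad (v_3,\dots,v_\ell,v_1,v_2).$$
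Each $v_i$ beats $v_{i+1}$, and so is the Condorcet winner of $S_i$. But no ranking puts $v_i$ above $v_{i+1}$ for all $i$.

For (d), we use a quota argument of the kind familiar from judgment aggregation (cf. [12]). Suppose that a rule exists, and let $c_i$ be the number of lists with $v_i$ above $v_{i+1}$. By independence and anonymity, the output order of this pair depends only on $c_i$. Write $f_i(c_i)=1$ if $v_i$ comes first and $f_i(c_i)=0$ otherwise. Profiles of identical lists show that $f_i(0)=0$ and $f_i(k)=1$.

Every vector $c\in\{0,\dots,k\}^\ell$ with
$$k\le c_1+\dots+c_\ell\le(\ell-1)k \tag{1}$$
arises from a profile. Indeed, deal $c_1$ copies of the index 1, then $c_2$ copies of the index 2, and so on, to the lists in round-robin order. Each list receives between 1 and $\ell-1$ indices, all distinct. It can therefore put $v_i$ above $v_{i+1}$ for exactly the indices it receives. Since the output is a ranking, the values $f_i(c_i)$ are not all equal when (1) holds.

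Let $t_i\ge1$ be the least integer with $f_i(t_i)=1$, and let $i\ne j$.

- The vector with $c_i=t_i$, $c_j=t_j$ and all other entries $k$ must violate (1). Hence $t_i+t_j\ge k+1$.
- The vector with $c_i=t_i-1$, $c_j=t_j-1$ and all other entries 0 must violate (1). Hence $t_i+t_j\le k+1$.

As $\ell\ge3$, every $t_i$ equals $(k+1)/2$, and so $k\ge3$. Now take $c_1=c_2=c_3=(k+1)/2$ and all other entries $k$. This vector satisfies (1) and makes every $f_i$ equal to 1, a contradiction. □

Respecting unanimous cuts is weaker than respecting every unanimous pair, which local optimality may forbid. In the three lists above with $\ell=4$, every list puts $v_3$ above $v_4$. Yet the β-acyclic filters $\{v_4,v_1\}$, $\{v_1,v_2\}$, $\{v_2,v_3\}$ force the opposite order.

The largest β-acyclic families leave no freedom at all. The counting bound in the next theorem is known [2].

**Theorem 7** *A β-acyclic family has at most $\binom n2$ members of size at least two. If it has exactly $\binom n2$ and there are no majority ties, then exactly one ranking is locally optimal on it.*

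Proof: We use induction on $n$; the cases $n\le2$ are clear. A nest point $v$ lies in at most $n-1$ members of size at least two, and at most $\binom{n-1}2$ such members avoid $v$. This proves the bound.

Suppose that equality holds. Then the members avoiding $v$ attain their bound. They include $V\setminus\{v\}$, since adding this set creates no β-cycle. By induction, any two solutions agree on $V\setminus\{v\}$.

Also, each set in the chain $\{v\}=S_0\subset S_1\subset\dots\subset S_{n-1}=V$ adds a single element. Suppose that two solutions agree on $S_{j-1}$ but not on $S_j=S_{j-1}\cup\{u\}$. On $S_j$ they differ only in the pair $\{u,v\}$, so this pair is adjacent in both projections. As there are no ties, one projection is not a path, a contradiction. □

**Example 2 (Windows):** The intervals of a ranking $\mu$ form a β-acyclic family, since the last alternative is always a nest point. So, in the absence of ties, exactly one ranking is locally Kemeny optimal on *every window* of $\mu$.

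**Example 3 (QuickSort):** The $\binom n2$ sets $\{1,\dots,i\}\cup\{j\}$, $1\le i<j\le n$, also form a β-acyclic family. In the absence of ties, its unique solution is the output of QuickSort on the majority relation, with the lowest-numbered alternative as pivot. Indeed, the projection of this output onto any of these sets is QuickSort's output on that set, which is a path.

**Example 4 (Pages that expire):** Suppose that each page is live during an interval of time, and that the filters are the sets of pages live at each moment. The last page to arrive is a nest point, so Lemma 4 can insert pages in order of arrival. If each page announces its expiry time on arrival, we can thus keep the live pages locally Kemeny optimal, online, *without ever reordering two of them*. Without the announcements this is impossible: in Example 1, let the middle page of the chosen ranking expire.

## 3 Local Kemenization for Laminar Families

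Theorem 6 says nothing about Kemeny scores. In the approach of [8], quality comes from the initial aggregation $\mu$, and local Kemenization preserves it. We now show that, up to a constant factor, this remains possible for any hierarchy of filters, however it is related to $\mu$.

**Theorem 8** *Let $\mathcal F$ be laminar, let $\tau_1,\dots,\tau_k$ be full lists, and let $\mu$ be any ranking. In $O(kn^2)$ time one can find a ranking $\pi$ that is locally optimal on $\mathcal F$ and satisfies*
$$SK_S(\pi)\le 9\,SK_S(\mu)\qquad\text{for every }S\in\mathcal F .$$

For example, let $\mu$ be a uniformly random input list. By the triangle inequality, its expected score on any set is at most twice the optimum for that set. So, on every filter, the expected score of $\pi$ is within a factor 18 of that filter's own Kemeny optimum.

The difficulty is that a decision inside a small filter binds all larger ones. Exchanging two neighbors there may later displace many alternatives, and such errors could accumulate from level to level. We control them by giving each alternative an interval in which it may move. Intervals grow only in pairs, and only when a majority justifies it. This amounts to running the maximal matching heuristic for vertex cover at all cuts of $\mu$ at once.

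**The algorithm.** Number the alternatives so that $\mu=(1,\dots,n)$. Add all singletons to $\mathcal F$ and discard the empty set. The *children* of a filter $S$ with $|S|\ge2$ are the maximal filters properly contained in it. They partition $S$.

We process the filters from the bottom up, computing a list $\pi_S$ on each $S$. Each alternative $x$ carries an integer interval $[l_x,r_x]$ containing $x$, initially $[x,x]$. For singletons there is nothing to do. For a larger $S$ we perform three steps.

1. *Merge.* For $x$ in a child $S'$, let $z_x$ be the maximum of $l_y$ over all $y$ at or above $x$ in $\pi_{S'}$. These values are nondecreasing along $\pi_{S'}$. Merge the children's lists in order of $z$, keeping the order within each child.

2. *Stretch.* Examine once each pair $x,y$ from different children such that $y$ beats $x$. If currently $r_x<l_y$, exchange the values of $r_x$ and $l_y$. This enlarges both intervals.

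3. *Repair.* While some $x$ is immediately followed by a $y$ that beats it, swap them. Call the result $\pi_S$.

The output is $\pi=\pi_V$. We say that $x$ *spans* the integer $c$ if $l_x\le c<r_x$.

**Lemma 9** *For any profile, the following hold just after $S$ has been processed.*

*(i) $\pi_S$ is a path, and $\pi_S|S'=\pi_{S'}$ for every child $S'$.*

*(ii) If $x,y\in S$ and $r_x<l_y$, then $x$ is above $y$ in $\pi_S$.*

*(iii) For every $c$, the members of $S$ that span $c$ can be partitioned into pairs $(x,y)$ such that $x\le c<y$ and $y$ beats $x$.*

Proof: All three statements hold for singletons. Assume them for the children of $S$. Taking the union of the children's pairs gives (iii) for $S$ before any stretching.

By (ii) for the children, $l_x\le z_x\le r_x$ for every $x$. Hence $r_x<l_y$ implies $z_x<z_y$, and (ii) holds after Merge.

Enlarging intervals preserves (ii). Consider one exchange in Stretch, and a value $c$ with $r_x\le c<l_y$ before the exchange. Then $x\le c<y$. Neither $x$ nor $y$ spanned $c$ before, and both span it afterwards, so we add $(x,y)$ to the pairs for $c$. For other values of $c$ nothing changes. Thus (iii) is preserved.

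Finally, suppose that Repair swaps $x$ and $y$. They lie in different children, for otherwise they would be adjacent in that child's path. So the children's orders are preserved. Since $y$ beats $x$, Stretch has ensured that $r_x\ge l_y$, so the swap also preserves (ii). No pair is swapped twice, and hence Repair ends with a path. □

Proof (of Theorem 8): By Lemma 9(i), $\pi|S=\pi_S$ is a path for every filter $S$.

For the running time, the majority relation takes $O(kn^2)$ time to compute. There are $O(n)$ merges, each taking $O(n)$ time by bucket sorting. Each pair is examined in Stretch, and possibly swapped in Repair, only at the smallest filter containing it. The total is $O(kn^2)$.

For the score, fix $S$ and consider the intervals just after $S$ has been processed. Let $F$ denote Spearman's footrule distance between orderings of $S$, that is, the sum of the absolute differences of positions. Diaconis and Graham [10] proved that $K\le F\le2K$.

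For an ordering $\sigma$ of $S$, let $D_j(\sigma)$ be the symmetric difference between the top $j$ elements of $\sigma$ and the top $j$ elements of $\mu|S$. An element displaced by $d$ positions lies in exactly $d$ of these sets, so
$$F(\sigma,\mu|S)=\sum_j|D_j(\sigma)| .$$

Fix $j$. Let $c$ be the $j$th smallest member of $S$, let $L=\{x\in S:x\le c\}$, and let $R=S\setminus L$. Let $m$ be the number of pairs that Lemma 9(iii) gives for $c$. Exactly $m$ members of $L$ and $m$ members of $R$ span $c$.

We first claim that
$$|D_j(\pi_S)|\le2m. \tag{2}$$
Otherwise, more than $m$ members of $R$ are among the top $j$ of $\pi_S$, and more than $m$ members of $L$ are not. Then some $y\in R$ is above some $x\in L$, with neither spanning $c$. But this means that $r_x\le c<l_y$, contradicting Lemma 9(ii).

Next, let $(x,y)$ be one of the $m$ pairs. The lists are full, so more than $k/2$ of them put $y$ above $x$. In such a list, projected onto $S$, either $y$ is in the top $j$ or $x$ is not. The pairs are disjoint, and therefore
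$$\sum_i|D_j(\tau_i|S)|\ge km/2. \tag{3}$$

Combining (2) and (3) and summing over $j$, we obtain
$$k\,K(\pi_S,\mu|S)\ \le\ k\,F(\pi_S,\mu|S)\ \le\ 4\sum_iF(\tau_i|S,\mu|S)\ \le\ 8\,SK_S(\mu).$$
The triangle inequality now gives $SK_S(\pi)\le SK_S(\mu)+k\,K(\pi_S,\mu|S)\le9\,SK_S(\mu)$. □

Following [8], call $\pi$ *consistent* with $\mu$ if $y$ beats $x$ whenever $\mu$ puts $x$ above $y$ and $\pi$ does the opposite. A consistent ranking scores no worse than $\mu$ on any set. We can say exactly when this stronger guarantee is available.

**Theorem 10** *Fix $\mathcal F$ and $\mu$. Every profile has a ranking that is locally optimal on $\mathcal F$ and consistent with $\mu$ if and only if $\mathcal F$ is a laminar family of intervals of $\mu$.*

Proof: Suppose that $\mathcal F$ is such a family, and run the algorithm above. When a filter $S$ has been processed, the intervals of its members lie within $[\min S,\max S]$. So Merge always concatenates the children in the order of $\mu$. Pairs are reversed only by Repair, and the output is consistent with $\mu$.

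For the converse, we use three lists that put alternatives $a<b<c$ above all others, in a majority cycle.

If some filter is not an interval, choose $a,b,c$ so that it contains $a$ and $c$ but not $b$. Let $a$ beat $b$, $b$ beat $c$, and $c$ beat $a$. Consistency forces the order $a,b,c$, while the filter forces $c$ above $a$.

If two filters $S,S'$ are intersecting intervals and neither contains the other, we may choose $a\in S\setminus S'$, $b\in S\cap S'$ and $c\in S'\setminus S$. Let $c$ beat $b$, $b$ beat $a$, and $a$ beat $c$. The filters force the order $c,b,a$, while consistency forces $a$ above $c$. □

In particular, on the prefixes of $\mu$ our algorithm returns the local Kemenization of [8].

## 4 Fixed Patterns of Filters

In a search interface the menu of filters is fixed, while the pages change with the query. We model this by a *pattern*: a family $\mathcal H$ of subsets of a finite set $\Gamma$ of *types*, with $\Gamma\in\mathcal H$.

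An *instance* consists of a profile and an assignment of a type to each alternative. Not every type need be used. Each $H\in\mathcal H$ defines the filter of alternatives whose type lies in $H$. A *solution* is a ranking that is locally optimal on these filters.

**Theorem 11** *Let $\mathcal H$ be a fixed pattern.*

*(1) If $\mathcal H$ is laminar, then for every instance with full lists and every ranking $\mu$, one can find in polynomial time a solution whose score on each filter is at most 9 times that of $\mu$.*

*(2) If $\mathcal H$ is β-acyclic but not laminar, then every instance has a solution, computable in polynomial time. However, for every odd $n\ge3$ there is an instance with $n$ alternatives and $n$ full lists in which every solution has score on $V$ at least $(n-1)/4$ times the Kemeny optimum.*

*(3) If $\mathcal H$ has a β-cycle, then deciding whether a solution exists is NP-complete, even for five full lists. For the pattern formed by the three pairs from three types, three full lists suffice.*

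Proof: If $\mathcal H$ is laminar, so are the filters of every instance. The same holds for β-acyclicity, because the alternatives of a β-cycle have distinct types. Hence Theorem 8 gives (1), and Lemma 4 gives the first statement of (2).

For the lower bound, take intersecting $H,H'\in\mathcal H$, neither containing the other, and let $n=2s+1$. Let $X$ be a list of $s$ alternatives with a type in $H\setminus H'$. Let $Z$ be a list of $s$ alternatives with a type in $H'\setminus H$. Let $y$ be one alternative with a type in $H\cap H'$. The profile consists of
$$s\text{ copies of }(Z,X,y),\qquad s\text{ copies of }(y,Z,X),\qquad\text{one copy of }(X,y,Z).$$

Every member of $X$ beats $y$, and $y$ beats every member of $Z$. The filters $X\cup\{y\}$ and $\{y\}\cup Z$ therefore force $X$ above $Z$, at a cost of at least $2s^3$. The ranking $(Z,X,y)$ has score $3s^2+s\le4s^2$. The ratio is at least $s/2=(n-1)/4$.

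Part (3) is proved in Appendix A. □

The last statement of (3) is tight in both parameters. Two filters cannot form a β-cycle, and with two full lists either list is a solution.

## 5 Conclusions and open questions

The prefixes in the definition of local Kemenization can be replaced by any β-acyclic family, and by no other, if we ask only for local optimality. Among fixed patterns, and for full lists, exactly the laminar ones also allow a constant-factor guarantee on the score. Consistency with $\mu$ can always be kept exactly for laminar families of intervals of $\mu$.

Several questions remain. What is the best constant in Theorem 8? Do three lists suffice in Theorem 11(3) for every pattern with a β-cycle? For which families is there always a locally optimal ranking that also respects every unanimous pair?

## A Complexity of cyclic patterns

We prove Theorem 11(3). Membership in NP is clear.

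The reduction is from the following *interval choice* problem. We are given points $P=\{1,\dots,p\}$ and pairs $(I_t,J_t)$, $1\le t\le q$, of nonempty intervals of $P$, with $I_t$ entirely to the left of $J_t$. We must decide whether $P$ can be covered by choosing one interval from each pair. Covering problems of this kind are known to be hard [3]; we include a proof for this version.

**Lemma 12** *Interval choice is NP-hard.*

Proof: Take a CNF formula in which every variable occurs with both signs. Create a point for each occurrence of a literal, keeping the occurrences of each literal consecutive, and then a point for each clause. For each variable, pair the interval of its positive occurrences with that of its negative occurrences. For each occurrence $o$ in a clause $\kappa$, pair $\{o\}$ with $\{\kappa\}$.

Given a satisfying assignment, choose the intervals of the true literals. Let each true occurrence cover its clause and each false occurrence cover itself. This covers all points.

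Conversely, given a cover, make true the literals whose intervals are chosen. Each clause is covered by the pair of one of its occurrences. That occurrence must then be covered by the interval of its literal, which is therefore true. □

Let $\gamma_1,\dots,\gamma_\ell$ be the types of a shortest β-cycle of $\mathcal H$. We use only these types.

Every $H\in\mathcal H$ contains at most one of them, exactly two consecutive ones, or all of them. Otherwise, take a maximal cyclic run of types outside $H$, together with its two neighbors in $H$. These form a shorter β-cycle, closed by $H$.

Write $A=\gamma_1$, $B=\gamma_{\ell-1}$ and $C=\gamma_\ell$, and use the same letters for the sets of alternatives of these types. The members of $C$ are called *items*. The filters that contain items are $A\cup C$, $B\cup C$, $V$, and possibly $C$.

**The frame.** The other alternatives form a sequence $\Phi$, the *frame*, in which each member beats all later ones. It is a concatenation of *blocks* of the form
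$$b^-,\ a^+,\ b_1,\dots,b_r,\ a^-,\ b^+ .$$
Each symbol in each block is a new alternative, of type $A$ or $B$ according to its letter. An alternative marked $+$ beats all items, and one marked $-$ is beaten by all items. The relations between the $b_i$'s and the items are specified later. There will be no ties.

If $\ell>3$, then between any two consecutive frame members of types $A$ and $B$ we insert one alternative, marked $+$, of each type $\gamma_2,\dots,\gamma_{\ell-2}$. We order them so that consecutive members of $\Phi$ always have equal or adjacent types in $\gamma_1,\dots,\gamma_{\ell-1}$.

The gap between $b_i$ and $b_{i+1}$ in a block is called a *slot*.

**Lemma 13** *A ranking is a solution if and only if it is obtained from $\Phi$ by inserting the items into slots so that:*

*(i) the content of each slot, together with its two ends, is a path;*

*(ii) the items in each block form a path; and*

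*(iii) if $C$ is a filter, all the items form a path.*

Proof: Consider a solution. Any two consecutive members of $\Phi$ lie in a common filter without items, and the only path on that filter follows $\Phi$. So the frame appears in its given order.

In the projection onto $A\cup C$, no item can immediately precede an $a^+$ or immediately follow an $a^-$. Hence every item lies between the $a^+$ and the $a^-$ of some block. Likewise, the projection onto $B\cup C$ shows that no item lies between $b^-$ and $b_1$, or between $b_r$ and $b^+$. So all items lie in slots. The filters $B\cup C$, $A\cup C$ and $C$ now give (i), (ii) and (iii), respectively.

Conversely, the order of $\Phi$ satisfies the filters without items. Together with it, (i) takes care of $B\cup C$ and $V$, (ii) of $A\cup C$, and (iii) of $C$. □

Proof (of Theorem 11(3)): We distinguish two cases.

**Case 1: $C$ is not a filter.** This includes the pattern of three pairs. The items are the points of $P$, and smaller points beat larger ones.

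For each pair $I_t=[i,i']$, $J_t=[j,j']$, create a block with $r=4$. Give $b_1,b_2,b_3,b_4$ the *thresholds*
$$j-\tfrac12,\qquad j'+\tfrac12,\qquad i-\tfrac12,\qquad i'+\tfrac12 .$$
Each of them beats the points greater than its threshold and is beaten by the others.

Condition (i) says that each slot holds an increasing sequence whose members exceed the threshold of its first end and are less than that of its second. So the first slot can hold any subset of $J_t$, the second nothing, and the third any subset of $I_t$. Condition (ii) says that the first and third slots are not both occupied. Thus a solution exists exactly when the interval choice instance has a cover.

Three lists realize this majority relation. With $P$ in increasing order, take $\tau_1=(\Phi,P)$ and $\tau_2=(P,\Phi)$. Let $\tau_3$ sort all alternatives by increasing value or threshold, where the mark $+$ counts as threshold 0 and the mark $-$ as threshold $p+1$. The first two lists decide the pairs within $\Phi$ and within $P$, and the third decides the rest. Adding any list and its reverse gives five lists with the same majority relation.

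**Case 2: $C$ is a filter.** The items are the points together with *separators* $\Sigma=(s_1,e_1,\dots,s_q,e_q)$. Smaller points beat larger ones, and earlier separators beat later ones. Each $s_t$ beats all points, and all points beat each $e_t$. Form the word
$$w=s_1\,J_1\,I_1\,e_1\ \ s_2\,J_2\,I_2\,e_2\ \cdots\ s_q\,J_q\,I_q\,e_q ,$$
with each interval written in increasing order.

For each position of $w$, in order, create a block with $r=2$. If the letter at that position is $c$, let $c$ be the only item that $b_1$ beats and the only item that beats $b_2$. By (i), the slot is empty or holds $c$ alone.

Solutions therefore correspond to subsequences of $w$ that contain each item exactly once and form a path. Such a subsequence uses every separator. It is a path exactly when, for each $t$, the points between $s_t$ and $e_t$ increase, that is, when they all come from $J_t$ or all come from $I_t$. Again, a solution exists exactly when there is a cover.

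It remains to realize the majority relation with five lists. Provisionally mark each $b_1$ with $-$ and each $b_2$ with $+$. Let $\Phi^+$ and $\Phi^-$ be the subsequences of $\Phi$ with these marks, and take
$$\tau_1=(\Phi,\Sigma,P),\qquad \tau_2=(P,\Sigma,\Phi),\qquad \tau_3=(\Phi^+,s_1,\dots,s_q,P,e_1,\dots,e_q,\Phi^-).$$
For an item $c$, let $X_c$ and $Y_c$ list the $b_1$'s and the $b_2$'s of the blocks with letter $c$. The three lists decide every pair correctly, except those in $X_c\times\{c\}$ and $\{c\}\times Y_c$, which are wrong by one vote.

We correct these with two nearly opposite lists, in the manner of McGarvey [14]. Partition the alternatives into the groups $(X_c,c,Y_c)$ and singletons. Let $\tau_4$ list the groups in any order. Let $\tau_5$ list them in the opposite order, writing each nontrivial group as $(X_c^R,c,Y_c^R)$, where $R$ denotes reversal.

These two lists cancel except on $X_c\times\{c\}$, $\{c\}\times Y_c$ and $X_c\times Y_c$, where they add two votes for the first coordinate. This corrects the wrong pairs. Finally, consider $x\in X_c$ and $y\in Y_c$. If $x$ precedes $y$ in $\Phi$, the new votes only reinforce that order. If $y$ precedes $x$, then $y$ is above $x$ in all of $\tau_1,\tau_2,\tau_3$, and still wins by three votes to two. □
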